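# A short proof of the posterior characterization in a Bayesian nonparametric model for bipartite graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the marginal and posterior formulas for Caron's model of random bipartite graphs. The setting is the original one: the prior is a homogeneous completely random measure with finite total mass and non-atomic base distribution, there are finitely many readers with arbitrary positive parameters, and conditioning is on the censored latent times. Imposing lower bounds on these times merely shifts the argument of the prior Laplace functional. Both formulas then follow from one telescoping sum and the monotone class theorem. Neither the Palm formula nor the marking and thinning theorems for Poisson processes are used.

## 1 Introduction

A bipartite graph records relations between objects of two kinds, such as *readers* and the *books* they have read. When the catalogue of books is not known in advance, it can be modeled by the atoms of a completely random measure (CRM) $G=\sum_j w_j\delta_{\theta_j}$. In the model of Caron [4], reader $i$ has a parameter $\gamma_i>0$, reaches book $j$ after an exponential time of rate $\gamma_iw_j$, and reads it if this time is less than 1. The main result of [4] gives the conditional law of $G$ given the times censored at 1 (Proposition 3 there), along with the marginal law of these times (Proposition 2 there). The generative process and the Gibbs sampler of that paper rest on it.

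Such results have mainly been proved in two ways. The first is Palm calculus. It is used in [4], following Caron and Teh [6], and was developed for general latent feature models by James [9] and Beraha et al. [1]. The second treats the observations as marks of the Poisson process underlying $G$ and splits the marked process into seen and unseen points. The shortest argument we know is of this kind. It is due to Broderick, Wilson and Jordan [2], who assume discrete observations. Continuous observations of a Poisson process are treated in the tracking literature [13], with an elementary proof by Caron, Del Moral, Doucet and Pace [5].

In this paper we work with the Laplace functional of $G$ itself. Given $G$, the probability that no reader $i$ reaches any book $\theta$ before time $t_i(\theta)$ is $\exp(-\int\sum_i\gamma_it_i\,dG)$. The joint law of $G$ and the data is therefore already encoded in the prior Laplace functional, and it remains to check that the claimed answer gives the same expression. The formulas we obtain are those of [4], and the identity between a survival function and a Laplace transform is classical [8, 11]. Our contribution is the proof.

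## 2 Statistical Model

### 2.1 Completely Random Measures

Let $H(d\theta)=h(\theta)d\theta$ be a non-atomic probability measure on a measurable space $\Theta$. As in [4], let $\lambda\ge0$ satisfy

$$\int_0^\infty\lambda(w)dw=\infty,\qquad \int_0^\infty(1-e^{-w})\lambda(w)dw<\infty. \tag{1}$$

We write $G\sim\mathrm{CRM}(\lambda,h)$ for $G=\sum_{j\ge1}w_j\delta_{\theta_j}$, where the masses $w_j$ are the points of a Poisson process of intensity $\lambda$ and the labels $\theta_j$ are i.i.d. from $H$, independently of the masses. Put

$$\psi(a)=\int_0^\infty(1-e^{-aw})\lambda(w)dw,\qquad \kappa(m,a)=\int_0^\infty w^me^{-aw}\lambda(w)dw. \tag{2}$$

By (1), both are positive and finite for $a>0$ and $m\geq 1$. For $0\le a\le b$, subtraction gives

$$\int_0^\infty(e^{-aw}-e^{-bw})\lambda(w)dw=\psi(b)-\psi(a). \tag{3}$$

The measure $G$ is almost surely finite. Writing $G(f)=\int f\,dG$, its Laplace functional at a bounded measurable $f\ge0$ is given by the Lévy–Khintchine formula [10]

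$$\mathbb E\big[e^{-G(f)}\big]=\exp\Big(-\int_\Theta\psi(f)\,dH\Big). \tag{4}$$

We also use two textbook facts from measure theory.

* *Monotone class theorem* [7, Theorem I.21]. Suppose a family of bounded measurable functions contains 1 and is closed under products. Two probability measures that give each member the same integral agree on the $\sigma$-field generated by the family.
* *Halving* [12]. Under a non-atomic probability measure, every measurable set splits into two measurable sets of equal measure.

### 2.2 The model for bipartite graphs

Fix $n\ge1$ and $\gamma=(\gamma_1,\dots,\gamma_n)\in(0,\infty)^n$, and let $s=\sum_i\gamma_i$. Given the masses and labels, draw independent times $v_{ij}\sim\mathrm{Exp}(\gamma_iw_j)$ and set $u_{ij}=\min(v_{ij},1)$. Reader $i$ reads book $j$ when $u_{ij}<1$.

A book that nobody reads has $u_j=(u_{1j},\dots,u_{nj})$ equal to $\mathbf 1=(1,\dots,1)$. For the other books, $u_j$ lies in $R=(0,1]^n\setminus\{\mathbf 1\}$. The data, denoted $U_1,\dots,U_n$ in [4], are¹

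$$D=\{(\theta_j,u_j):u_j\in R\}.$$

This set is almost surely finite, because its expected size given $G$ is $\sum_j(1-e^{-sw_j})\le sG(\Theta)$. As usual, the law of $(G,D)$ refers to the $\sigma$-field generated by the masses $G(A)$ and the counts $|D\cap(A\times B)|$, for measurable $A\subset\Theta$ and $B\subset R$.

Consider a single book of mass $w$. Let $du$ be the $n$-fold product of Lebesgue measure on $(0,1)$ plus a unit mass at 1. With respect to $du$, the book's vector of censored times has density

$$p_w(u)=c(u)\,w^{m(u)}e^{-w\,\gamma\cdot u},\qquad m(u)=|\{i:u_i<1\}|,\qquad c(u)=\prod_{i:u_i<1}\gamma_i. \tag{5}$$

For $t\in[0,1]^n$, the coordinatewise inequality $u\ge t$ has probability $e^{-w\,\gamma\cdot t}$. The point $u=\mathbf 1$ accounts for $e^{-ws}$ of this, so

$$\int_R 1_{u\ge t}\;p_w(u)\,du=e^{-w\,\gamma\cdot t}-e^{-ws}. \tag{6}$$

### 2.3 Characterization of the conditional distributions

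Throughout, the assumptions are those of Sections 2.1 and 2.2. We first identify the joint law of $(G,D)$, and then read off the marginal and the posterior. Propositions 2 and 3 and Corollary 4 carry the same numbers as in [4].

Taking $t=0$ in (6) shows that

$$q(\theta,u,w)=h(\theta)\,p_w(u)\,\lambda(w)/\psi(s) \tag{7}$$

is a probability density on $\Theta\times R\times(0,\infty)$.

**Proposition 1** *Let $\lambda^*(w)=e^{-sw}\lambda(w)$. Draw independently $G^*\sim\mathrm{CRM}(\lambda^*,h)$, $K\sim\mathrm{Poisson}(\psi(s))$, and i.i.d. triples $(\theta_j',u_j',w_j')_{j\ge1}$ from $q$. Then $(G,D)$ has the same law as $(G',D')$, where*

$$G'=G^*+\sum_{j=1}^Kw_j'\delta_{\theta_j'},\qquad D'=\{(\theta_j',u_j'):j\le K\}.$$

**Proof.** For bounded measurable $f:\Theta\to[0,\infty)$ and measurable $t:\Theta\to[0,1]^n$, define

$$\Phi_{f,t}(G,D)=e^{-G(f)}\prod_{(\theta,u)\in D}1_{u\ge t(\theta)}.$$

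We show that both pairs give $\Phi_{f,t}$ the same mean, and that these means determine the law.

*The model.* An unread book satisfies $u_j\ge t(\theta_j)$ automatically, so the product may be taken over all books. Given the masses and labels, its mean is $\prod_je^{-w_j\gamma\cdot t(\theta_j)}=e^{-G(\gamma\cdot t)}$. By (4),

$$\mathbb E\,\Phi_{f,t}(G,D)=\mathbb E\,e^{-G(f+\gamma\cdot t)}=\exp\Big(-\int\psi(f+\gamma\cdot t)\,dH\Big). \tag{8}$$

*The construction.* By independence, $\mathbb E\,\Phi_{f,t}(G',D')=\mathbb E[e^{-G^*(f)}]\;\mathbb E[r^K]$, where (6) and (3) give

$$r=\mathbb E\big[e^{-w_1'f(\theta_1')}1_{u_1'\ge t(\theta_1')}\big]=\frac1{\psi(s)}\int\big[\psi(f+s)-\psi(f+\gamma\cdot t)\big]dH.$$

We have $\mathbb E[r^K]=\exp(\psi(s)r-\psi(s))$. By (3), formula (4) holds for $G^*$ with $\psi(f+s)-\psi(s)$ in place of $\psi(f)$. Hence

$$\log\mathbb E\,\Phi_{f,t}(G',D')=\int\Big\{\big[\psi(s)-\psi(f+s)\big]+\big[\psi(f+s)-\psi(f+\gamma\cdot t)\big]-\psi(s)\Big\}dH. \tag{9}$$

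All terms are bounded, and the integrand telescopes to $-\psi(f+\gamma\cdot t)$. This agrees with (8).

*Uniqueness.* Since $\Phi_{0,0}=1$ and $\Phi_{f,t}\Phi_{\tilde f,\tilde t}=\Phi_{f+\tilde f,\max(t,\tilde t)}$, the two laws agree on the $\sigma$-field generated by these functions. Taking $f=1_A$ and $t=0$ shows that $G(A)$ is measurable for this $\sigma$-field. So is the coordinatewise minimum

$$M(A)=\min\{u:(\theta,u)\in D,\ \theta\in A\},\qquad\min\emptyset=\mathbf 1,$$

because $f=0$, $t_i=a1_A$ and $t_l=0$ for $l\ne i$ give the indicator of $M_i(A)\ge a$, for any $a\in[0,1]$.

It remains to recover the counts from the minima. Repeated halving gives nested finite partitions $\mathcal P_k$ of $\Theta$ into cells of $H$-measure $2^{-k}$. Two independent labels share a cell with probability $2^{-k}$. So under either law, almost surely, the finitely many labels in the data lie in distinct cells for all large $k$. On this event, as $\mathbf 1\notin R$,

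$$|D\cap(A\times B)|=\lim_{k\to\infty}\sum_{C\in\mathcal P_k}1_B\big(M(A\cap C)\big)$$

for all measurable $A\subset\Theta$ and $B\subset R$. The masses and counts thus have the same joint distribution under both laws. ∎

From now on we list the data as $D=\{(\theta_j,u_j):j\le K\}$. Let $m_j=m(u_j)$ be the degree of book $j$, and $K_i=|\{j:u_{ij}<1\}|$ the degree of reader $i$. Densities of unordered $K$-point sets are taken with respect to $\frac1{K!}\prod_{j\le K}d\theta_j\,du_j$.

**Proposition 2** *The marginal density of the data is*

$$P(D)=\Big(\prod_{i=1}^n\gamma_i^{K_i}\Big)\exp\Big[-\psi\Big(\sum_{i=1}^n\gamma_i\Big)\Big]\prod_{j=1}^Kh(\theta_j)\,\kappa\Big(m_j,\sum_{i=1}^n\gamma_iu_{ij}\Big). \tag{10}$$

**Proof.** By (5), the density $q$ factors as

$$q(\theta,u,w)=\frac{h(\theta)\,c(u)\,\kappa(m(u),\gamma\cdot u)}{\psi(s)}\times\frac{\lambda(w)\,w^{m(u)}e^{-w\,\gamma\cdot u}}{\kappa(m(u),\gamma\cdot u)}. \tag{11}$$

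The second factor integrates to 1 in $w$, so the first is the density of $(\theta_j',u_j')$. Multiply $K$ copies of it by the Poisson probability $e^{-\psi(s)}\psi(s)^K/K!$, and use $\prod_jc(u_j)=\prod_i\gamma_i^{K_i}$. ∎

**Proposition 3** *Given $D$, the measure $G$ is distributed as*

$$G^*+\sum_{j=1}^Kw_j\delta_{\theta_j}, \tag{12}$$

*where $G^*,w_1,\dots,w_K$ are mutually independent, $G^*\sim\mathrm{CRM}(\lambda^*,h)$ with $\lambda^*(w)=\lambda(w)\exp(-w\sum_i\gamma_i)$, and $w_j$ has density*

$$\frac{\lambda(w)\,w^{m_j}\exp\big(-w\sum_i\gamma_iu_{ij}\big)}{\kappa\big(m_j,\sum_i\gamma_iu_{ij}\big)}. \tag{13}$$

**Proof.** In Proposition 1, condition on $K$ and the pairs $(\theta_j',u_j')_{j\le K}$. The law of $G^*$ is unchanged, and $G^*,w_1',\dots,w_K'$ remain independent. The density of $w_j'$ is the second factor in (11). The resulting law of $G'$ does not depend on the order of the pairs, so it is also the conditional law given $D'$. ∎

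For example, take the generalized gamma process, for which $\lambda(w)\propto w^{-1-\sigma}e^{-\tau w}$. Then $G^*$ is of the same type with $\tau$ replaced by $\tau+s$, and (13) is the $\mathrm{Gamma}(m_j-\sigma,\tau+\gamma\cdot u_j)$ density.

### 2.4 A generative process

The rule by which the graph grows follows at once.

**Corollary 4** *Given $D$, a further reader with parameter $\gamma_{n+1}>0$ reads the books $j=1,\dots,K$ independently, with probabilities²*

$$1-\frac{\kappa(m_j,\gamma\cdot u_j+\gamma_{n+1})}{\kappa(m_j,\gamma\cdot u_j)}.$$

*If book $j$ is read, its new time $x\in(0,1)$ has density proportional to $\kappa(m_j+1,\gamma\cdot u_j+\gamma_{n+1}x)$. Independently, the reader reads a $\mathrm{Poisson}(\psi(s+\gamma_{n+1})-\psi(s))$ number of new books, with labels i.i.d. from $H$.*

**Proof.** Given $G$, the new times are independent across books and independent of $D$, so the independent parts of (12) can be treated separately. For book $j$, integrate $1-e^{-\gamma_{n+1}w}$ and $\gamma_{n+1}we^{-\gamma_{n+1}wx}$ against (13). For the new books, apply Proposition 1 to $G^*$ and a single reader, and compute the Poisson mean by (3). ∎

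## 3 Discussion

**Comparison with Palm calculus.** The proof in [6], which [4] follows, applies the Palm formula once per observed item to find the marginal. It repeats the calculation with a test function inserted and takes a ratio, leaving the passage from densities to probabilities to the reader. James [9] shortens this by using two general results, an exponential change of measure and a Palm disintegration. The proof above forms no likelihood for $D$ given $G$. Its only use of Bayes' rule is (11), for one real variable.

**Comparison with marking.** The construction in Proposition 1 is the one that the marking approach of [2, 5] leads to, and the elementary last step (11) is common to both. The difference lies in how the construction is justified. Adapted to the present model, the marking proof lifts $G$ to the infinite point process $\{(\theta_j,u_j,w_j)\}$ and then uses three facts from [10]:

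1. An independently marked Poisson process is Poisson.
2. Its restrictions to disjoint sets are independent Poisson processes.
3. The points of a finite Poisson process are i.i.d. given their number.

The standard proof of the first fact alone consists of a Laplace functional computation on the product space and a uniqueness theorem. Here, one computation on $\Theta$ and one uniqueness argument give the whole result. The lifted process is never introduced, and the three facts are replaced by the cancellation in (9).

The marking proof is also brief if those facts are quoted, so the gain over it lies in removing that layer of theory. It has the advantage of covering other likelihoods, whereas (8) relies on the exponential times of this model.

**Connection to survival analysis.** For conditionally exponential lifetimes with a shared random rate, the joint survival function is the Laplace transform of that rate. This is the basis of frailty models [11], and (8) is the same identity with one frailty $w_j$ per book. Censored observations shift the Laplace exponent of a neutral-to-the-right prior in a similar way [8]. Brück [3] combines survival functions with infinitely divisible priors in a different model, and obtains posteriors from the conditional distribution theory of minimum-infinitely divisible sequences. No such theory is needed here, since the minima over fine partitions recover the data.

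## Footnotes

¹ In [4], $U_i$ is written as a sum over all books, but the likelihood (10) there shows that the labels of unread books are not observed. Conditioning on $U_1,\dots,U_n$ thus means conditioning on $D$.

² The general formula printed in [4, Corollary 4] has an additional $\tau$ in the second argument of $\kappa$. With $\kappa$ defined by (2), as it also is in [4], that term should be omitted. The generalized gamma formula given there agrees with ours.
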